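\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\E{\mathbb E}
\def\C{\mathbb C}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\HH{\mathcal H}
\def\SS{\mathcal S}
\def\T{\mathcal T}
\def\Y{\mathcal Y}
\def\Z{\mathcal Z}
\def\bR{\mathbf R}
\def\bp{\mathbf p}
\def\bq{\mathbf q}
\def\KL{\mathsf{KL}}
\def\cP{\mathsf P_{\mathsf c}}
\def\Eg{E_{\mathsf g}}
\def\Ea{E_{\mathsf a}}

\begin{document}
\title{Certified Guessing within a Distortion\\ under Perfect Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a sequence $Y^n$ can be guessed from displayed data that are generated from $Y^n$ and are exactly independent of a correlated private sequence $X^n$. The guesser may abstain, but the per-letter distortion of a guess must never exceed $D$. For every i.i.d.\ source and every finite-valued distortion measure on finite alphabets, we give a single-letter formula for a threshold $D_0$. Above $D_0$, abstention can be avoided altogether at all large block lengths, and below $D_0$ it cannot be avoided at any block length. For all but countably many $D$, we also determine the exponents of the optimal probabilities of guessing and of abstaining. The formulas involve test functions that change sign, and an example shows that nonnegative ones do not suffice. For a uniform source on a finite abelian group, with additive noise and a difference distortion measure, $D_0$ is given by a one-parameter family of linear programs.
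\end{abstract}

\section{Introduction and Preliminaries}
Let $\{(X_i,Y_i)\}_{i=1}^n$ be independent and identically distributed (i.i.d.) pairs on finite alphabets. Alice holds the records $Y^n$ but does not see the private attributes $X^n$. She passes $Y^n$ through a privacy filter $P_{Z|Y^n}$ and displays the output $Z$ to Bob. She would like to promise both that $Z$ says nothing about $X^n$ and that Bob's guess of $Y^n$ is never far from the truth. We ask when both promises can be kept.

The first promise is \emph{perfect privacy}, by which we mean that $Z$ is independent of $X^n$. It allows a dependence between $Z$ and $Y^n$ exactly when the posteriors $P_{X|Y}(\cdot|y)$ are linearly dependent \cite{extraction,calmon}. Rassouli and G\"und\"uz \cite{rassouli} expressed the best mutual information, mean squared error and error probability under perfect privacy as linear programs; see \cite{zhong,coban} for recent work. The second promise is a \emph{hard distortion} constraint. Liao et al.\ \cite{liao} studied the least leakage, in several measures, that is compatible with such a constraint.

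Our starting point is the work of Asoodeh, Diaz, Alajaji and Linder \cite{source,journal}, who measured utility and privacy by the probability $\cP$ of guessing correctly. For binary vectors they found the optimal filter when $\cP(Y^n|Z^n)$ is close to one, and observed that it has memory. They also asked what utility survives at zero leakage. For uniform $X$, their zero-leakage condition $\cP(X^n|Z)=\cP(X^n)$ is perfect privacy in our sense \cite[Prop.~1]{journal}. For other priors our condition is the stronger one, and corresponds to zero Arimoto information of any finite order in \cite[Def.~1]{source}. We study zero leakage and certain success together, and allow Bob a distortion.

\begin{definition}
Fix a finite alphabet $\Z$ and $d:\Y\times\Z\to[0,\infty)$, and put $d(y^n,z^n)=\sum_i d(y_i,z_i)$. The \emph{certified guessing function} is
\[
h_n(D)\coloneqq\max\Pr(Z\neq\bot).
\]
The maximum is over all filters $P_{Z|Y^n}$ with output in $\Z^n\cup\{\bot\}$ such that $Z$ is independent of $X^n$ and, almost surely, $d(Y^n,Z)\le nD$ whenever $Z\ne\bot$.
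\end{definition}

The symbol $\bot$ means that Bob abstains, as in decoding with erasures \cite{forney}. Larger output alphabets are of no use, since Alice can display Bob's decision instead. In particular, $h_n(D)=1$ says that perfect privacy and hard distortion $D$ are compatible. If only the \emph{average} distortion were constrained, memoryless filters would be optimal, because each coordinate of a perfectly private filter is perfectly private. Under a hard constraint memory can help, and one faces an exact feasibility problem whose size grows with $n$.

We solve this problem asymptotically for every $P_{XY}$ and $d$. Theorem~\ref{thm:zero} gives a single-letter formula for the distortion threshold above which $h_n(D)=1$ for large $n$. Theorem~\ref{thm:exp} gives the exponents of $h_n(D)$ and $1-h_n(D)$ at all but countably many $D$. The second exponent is a counterpart of Marton's \cite{marton}, with privacy in place of a rate constraint. Corollary~\ref{cor:group} treats uniform sources with additive noise and a difference distortion measure. We know of no earlier single-letter characterization of these quantities.

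The converse tests independence against products of functions of either sign, and the signs can change the answer. The main work is to show that these tests are sufficient. A posterior becomes a polynomial with nonnegative coefficients, prescribed values on an affine space, and restricted monomials. We build an approximate solution by sampling and correct it exactly with Cartan's Theorem~B. Extension of polynomials with subexponential loss is known in arithmetic geometry \cite{zhang,bost,randriam}, and Lemma~\ref{lem:ext} adapts that idea. Gaining positivity by multiplying with a high power of a linear form goes back to P\'olya \cite{polya}; see also \cite{handelman}.

Our proof gives no explicit block length and does not settle the case $D=D_0$. We also do not determine the error exponent when Bob may err without warning, for which our abstention exponent is a lower bound.

Logarithms are natural, $0\log0=0$, and $\|\cdot\|$ is the $\ell_1$ norm. We write $P=P_Y$ and assume $P>0$. Expectations without a subscript are under $P$ or its powers, and $a\lesssim b$ means $a\le b$ up to a factor polynomial in the block length. The standard estimates for types \cite{ck} are used freely. In the proofs of Section~\ref{sec:general} we scale $d$ so that $d\le1$.

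\section{General I.I.D. Vector Case}\label{sec:general}
\subsection{Single-Letter Characterization}
Let $\F$ be the real span of the functions $y\mapsto P_{X|Y}(x|y)$. It contains the constants. Call a distribution $Q$ on $\Y^n$ \emph{private} if the channel $P_{X|Y}^n$ maps it to $P_X^n$, or equivalently if
\begin{equation}\label{eq:private}
\E_Q\prod_{i=1}^n f_i(Y_i)=\prod_{i=1}^n\E f_i\qquad\text{for all } f_1,\dots,f_n\in\F .
\end{equation}
A filter is perfectly private exactly when all its posteriors $P_{Y^n|Z=z}$ are private. By \eqref{eq:private}, privacy is preserved by \emph{adaptive concatenation}: if a block has a private law, and the conditional law of the next block given each value of the first is private, then the joint law is private.

Let $\SS$ be the polytope of private distributions on $\Y$. Let $\HH$ be the set of tuples $f=(f_z)_{z\in\Z}$ with $f_z\in\F$ and $\E f_z=1$, and let $\HH_+$ consist of the nonnegative ones. For a distribution $T$ on $\Z$, $Q\in\SS^{\Z}$ and $g\in\HH_+$, we denote by $TQ$ and $TQg$ the probability distributions $T(z)Q_z(y)$ and $T(z)Q_z(y)g_z(y)$. We write $TP$ and $TPg$ when every $Q_z$ is $P$. For a distribution $\pi$ on $\Y\times\Z$ define
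\[
A(\pi)\coloneqq\KL(\pi_Y\|P),\qquad
B(\pi)\coloneqq\min_{Q\in\SS^{\Z}}\KL(\pi\|\pi_ZQ),\qquad
\Lambda_f(\pi)\coloneqq\E_\pi\log|f_Z(Y)|.
\]
For a distribution $\mu$ on $\Y$, put likewise $A(\mu)=\KL(\mu\|P)$ and $B(\mu)=\min_{Q\in\SS}\KL(\mu\|Q)$. Note that $\Lambda_f(\pi)\in[-\infty,\infty)$ is affine in $\pi$ and upper semicontinuous in $(f,\pi)$.

\begin{definition}
With $\inf\emptyset=\infty$, let
\begin{align}
s_D(T)&\coloneqq\sup_{f\in\HH}\ \inf\bigl\{A(\pi)-\Lambda_f(\pi):\ \pi_Z=T,\ \E_\pi d\le D,\ B(\pi)\le\Lambda_f(\pi)\bigr\},\label{eq:s}\\
\G_D&\coloneqq\bigl\{\pi_Y:\ \E_\pi d\le D,\ s_D(\pi_Z)+B(\pi)\le A(\pi)\bigr\}.\nonumber
\end{align}
\end{definition}

The infimum in \eqref{eq:s} is attained when it is finite, and $f\equiv1$ shows that $s_D\ge0$. As the proofs will show, $s_D(T)$ is the exponent of the largest probability with which a filter can issue guesses of type $T$, and $\G_D$ is the set of source types on which it need not abstain.

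\begin{theorem}\label{thm:zero}
Let $D_0\coloneqq\inf\{D\ge0:\G_D\text{ contains every distribution on }\Y\}$. If $D>D_0$, then $h_n(D)=1$ for all sufficiently large $n$. If $D<D_0$, then $h_n(D)<1$ for every $n$.
\end{theorem}

\begin{theorem}\label{thm:exp}
Define the monotone $[0,\infty]$-valued functions
\[
\Eg(D)\coloneqq\inf_T s_D(T),\qquad \Ea(D)\coloneqq\inf_{\mu\notin\G_D}\,[A(\mu)-B(\mu)].
\]
Then
\[
\lim_{n\to\infty}-\frac1n\log h_n(D)=\Eg(D),\qquad
\lim_{n\to\infty}-\frac1n\log\bigl(1-h_n(D)\bigr)=\Ea(D),
\]
each at every $D>0$ at which the function on the right is continuous.
\end{theorem}

The rest of this section proves the two theorems. We begin with the properties of $B$.

\begin{lemma}\label{lem:B}
The function $B$ is convex and continuous, and $B=\max_{g\in\HH_+}\Lambda_g$. For $g\in\HH_+$, we have $B(\pi)=\Lambda_g(\pi)$ if and only if $\pi=\pi_ZQg$ for some $Q\in\SS^{\Z}$.
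\end{lemma}
\begin{proof}
Convexity and lower semicontinuity are inherited from $\KL$. Since $P\in\SS$, $B$ is also the infimum over strictly positive $Q$, so it is upper semicontinuous.

If $Q$ attains $B(\pi)$, then $B(\pi)-\Lambda_g(\pi)=\KL(\pi\|\pi_ZQg)\ge0$, with equality only if $\pi=\pi_ZQg$. Conversely, if $\pi=\pi_ZQg$ for some $Q$, then $B(\pi)\le\KL(\pi\|\pi_ZQ)=\Lambda_g(\pi)$.

Linear programming duality gives, for any function $c$ on $\Y$,
\begin{equation}\label{eq:lp}
\max_{Q\in\SS}\E_Qc=\min\{\E g:\ g\in\F,\ g\ge c\}.
\end{equation}
Let $Q$ attain $B(\pi)$, let $\pi_Z(z)>0$, and take $c=\pi(\cdot|z)/Q_z$ with $0/0=0$. By first-order optimality the left side of \eqref{eq:lp} is $1$. The resulting functions $g_z\ge c$ satisfy $\Lambda_g(\pi)\ge B(\pi)$.
\end{proof}

For any $T$ and $f\in\HH$, the distribution $\pi^f(y,z)=T(z)P(y)|f_z(y)|/\E|f_z|$ satisfies
\begin{equation}\label{eq:blind}
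\max\{A(\pi^f),B(\pi^f)\}\le\KL(\pi^f\|TP)\le\Lambda_f(\pi^f).
\end{equation}
Hence $s_D\equiv0$ for $D\ge\max d$. Taking $\pi=\mu\times T$ then shows that $D_0\le\max d$.

\subsection{Converse}
Take an optimal filter for each $n$. Let $\Pr(T)$ be the probability that $Z$ is a word of type $T$, and $\Pr(\pi)$ the probability that $(Y^n,Z)$ has joint type $\pi$. Applying \eqref{eq:private} to each posterior gives
\begin{equation}\label{eq:test}
\Pr(T)\le\sum_{\pi:\,\pi_Z=T,\ \E_\pi d\le D}\Pr(\pi)\,e^{n\Lambda_f(\pi)}\qquad(f\in\HH),
\end{equation}
with equality for $f\in\HH_+$. The equality case and Lemma~\ref{lem:B} give the second of the bounds
\begin{equation}\label{eq:two}
\Pr(\pi)\le e^{-nA(\pi)},\qquad \Pr(\p i)\le\Pr(\pi_Z)\,e^{-nB(\pi)}.
\end{equation}

Suppose that along a subsequence $T_n\to T$ and $-\frac1n\log\Pr(T_n)\to s<\infty$. For fixed $f$, let $\pi_n$ give the largest term in \eqref{eq:test}. By \eqref{eq:two},
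\[
\max\{A(\pi_n)-s,\ B(\pi_n)\}\le\Lambda_f(\pi_n)+o(1).
\]
Passing to a limit point of $\pi_n$, we conclude that
\begin{equation}\label{eq:conv}
s_D(T)\le s.
\end{equation}
Taking for $T_n$ the most likely output type yields $\liminf-\frac1n\log h_n(D)\ge\Eg(D)$.

Now let $\mu\notin\G_D$ and choose types $\mu_n\to\mu$. Suppose that for infinitely many $n$ the filter guesses with probability at least $1/2$ given that $Y^n$ has type $\mu_n$. Then some joint type $\pi_n$ with marginal $\mu_n$ satisfies $e^{-nA(\pi_n)}\lesssim\Pr(\pi_n)$. By \eqref{eq:two} and \eqref{eq:conv}, a limit point $\pi$ has $\E_\pi d\le D$ and $s_D(\pi_Z)\le A(\pi)-B(\pi)$. This contradicts $\mu\notin\G_D$.

The posterior of $\bot$ is private too, so the second bound in \eqref{eq:two} applies to it. For large $n$ we obtain
\[
e^{-nA(\mu_n)}\lesssim\Pr(Z=\bot,\ Y^n\text{ has type }\mu_n)\le(1-h_n(D))\,e^{-nB(\mu_n)}.
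\]
Thus $\limsup-\frac1n\log(1-h_n(D))\le\Ea(D)$. If $D<D_0$, then $\Ea(D)<\infty$, so $h_n(D)<1$ for large $n$. This extends to every $n$, because $h_n(D)=1$ implies $h_{kn}(D)=1$ for all $k$.

\subsection{Construction of Private Posteriors}
A \emph{scheme} of length $N$ and radius $D$ is a nonnegative function $J$ on $\Y^N\times(\Z^N\cup\{\bot\})$ such that each $J(\cdot,z)$ is a multiple of a private distribution, and $J(y^N,z^N)=0$ when $d(y^N,z^N)>ND$. Its \emph{density} is
\[
L(y^N)=\sum_zJ(y^N,z)\big/P^N(y^N).
\]
Schemes may be added, scaled, and symmetrized, that is, averaged over joint permutations of the coordinates. A scheme with $L\equiv1$ is the joint law of a filter allowed in the definition of $h_N(D)$. If $L\le1$, assigning the remaining mass to $\bot$ produces such a filter.

\begin{proposition}\label{prop:main}
Let $s_D(T)\le s<\infty$, let $\pi^0_Z=T$ and $\E_{\pi^0}d\le D$, and let $\eps>0$. There are an integer $N_0$, a neighborhood $\mathcal O$ of $\pi^0_Y$, and a distribution $T'$ with the same support as $T$ and $\|T'-T\|\le\eps$, with the following property. For every large multiple $N$ of $N_0$, some scheme of radius $D+\eps$ has as output marginal the uniform distribution on the words of type $T'$, and
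\begin{align*}
L&\le e^{N(s+\eps)}&&\text{everywhere},\\
L&\ge e^{N(\min\{s,\,A(\pi^0)-B(\pi^0)\}-\eps)}&&\text{on words with type in }\mathcal O .
\end{align*}
\end{proposition}

We use two standard consequences of Cartan's Theorem~B and the open mapping theorem for Fr\'echet spaces \cite[Chs.~V and VIII]{gr}. Let $\Omega\subset\C^m$ be bounded, open and convex, and let $\Omega'\subset\Omega$ be compact.
\begin{itemize}
\item[(C1)] For an algebraic set $\mathcal V\subset\C^m$ there is a constant $c_0$ such that every polynomial $G$ agrees on $\mathcal V\cap\Omega$ with a holomorphic function $\tilde G$ on $\Omega$ satisfying $\sup_{\Omega'}|\tilde G|\le c_0\sup_{\mathcal V\cap\Omega}|G|$.
\item[(C2)] For linear forms $\lambda_1,\dots,\lambda_k$ there is a constant $c_0$ such that every polynomial $G$ vanishing on their common zeros equals $\sum_j\lambda_jG_j$, with $G_j$ holomorphic on $\Omega$ and $\sup_{\Omega'}|G_j|\le c_0\sup_\Omega|G|$.
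\end{itemize}
In both statements $c_0$ does not depend on $G$ or on its degree.

For the next lemma, let $T$ be rational with full support and let $\eps\in(0,1)$ be rational. Let $\Delta=\{\pi:\pi_Z=T\}$, let $R\subset\Delta$ be a polytope with rational vertices, and put $\bR=R\times\Delta\times\Delta$. Fix a word $z^N$ made of three blocks of lengths $n,\eps n,\eps n$, each of type $T$. A point $\bp=(\pi,\pi',\pi'')\in\bR$ is an \emph{$n$-type} if $n\pi$, $\eps n\pi'$ and $\eps n\pi''$ are integral. It describes the joint types of a word $y^N$ with $z^N$ on the three blocks.

Let $\HH_\C$ be defined like $\HH$, with the complex span of $\F$ in place of $\F$. For $f\in\HH_\C$, a function $\nu$ on the $n$-types, and a continuous function $b$ on $\bR$, put
\begin{gather*}
f^{n\bp}=\prod_{y,z}f_z(y)^{n(\pi+\eps\pi'+\eps\pi'')(y,z)},\qquad
\Lambda_f(\bp)=\Lambda_f(\pi)+\eps\Lambda_f(\pi')+\eps\Lambda_f(\pi''),\\
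\hat\nu(f)=\sum_{\bp}\nu(\bp)f^{n\bp},\qquad
\phi_b(f)=\max_{\bp\in\bR}\,[b(\bp)+\Lambda_f(\bp)].
\end{gather*}
If $|\nu|\le e^{nb}$, then $|\hat\nu|\lesssim e^{n\phi_b}$. For concave $b$ there is a converse.

\begin{lemma}\label{lem:ext}
Let $b$ be continuous and concave on $\bR$, and let $\delta>0$. There is an $n_0$ such that the following holds for all large multiples $n$ of $n_0$. If $\nu$ is real and $|\hat\nu|\le e^{n\phi_b}$ on $\HH_\C$, then some real $\nu'$ satisfies $\hat\nu'=\hat\nu$ and $|\nu'|\le e^{n(b+\delta)}$.
\end{lemma}
\begin{proof}
Choose $n_1$ such that the vertices of $\bR$ are $n_1$-types. Put $n_0=Kn_1$ with $K>\dim\bR$, and write $n=kn_0$.

Every $n$-type $\bp$ is an average of $k$ $n_0$-types. Indeed, $kK\bp$ is a nonnegative combination of at most $K$ vertices with total weight $kK$. The integer parts of the weights supply $k-1$ groups of $K$ vertices, and the remainder, divided by $K$, is also an $n_0$-type.

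Next, every $\bp\in\bR$ is the mean of a random vertex. Averaging $K$ independent copies gives a random $n_0$-type $\bq$ with mean $\bp$. For large $K$, the mean of $b(\bq)$ is at least $b(\bp)-\delta/3$, uniformly in $\bp$. As $\Lambda_f$ is affine,
\begin{equation}\label{eq:grid}
\max_{\bq\ \text{an }n_0\text{-type}}[b(\bq)+\Lambda_f(\bq)]\ge\phi_b(f)-\delta/3 .
\end{equation}

Let $\omega(f)$ be the vector with entries $e^{n_0b(\bq)}f^{n_0\bq}$, indexed by the $n_0$-types. Let $\mathcal V$ be the closure of $\{\zeta\omega(f):\zeta\in\C,\ f\in\HH_\C\}$. It is a cone, and it is algebraic because it is the closure of the image of a polynomial map. By the first observation, $\hat\nu(f)=G(\omega(f))$ for a homogeneous polynomial $G$ of degree $k$. By \eqref{eq:grid}, $|G(\omega)|\le e^{n\delta/3}\|\omega\|_\infty^k$ on $\mathcal V$.

Apply (C1) to the open unit polydisc and the closed polydisc of radius $e^{-n_0\delta/3}$. Since $\mathcal V$ is a cone, the degree-$k$ part of $\tilde G$ still equals $G$ on $\mathcal V$. By Cauchy's estimates its coefficients are at most $c_0e^{2n\delta/3}$ in modulus. Substituting $\omega(f)$ turns each of its polynomially many monomials into $f^{n\bp}$, for some $n$-type $\bp$, times a factor that is at most $e^{nb(\bp)}$ by concavity. Collecting terms gives a complex $\nu'$ with the required bound. Its real part has the same transform, because $\nu$ is real and $\HH_\C$ is closed under conjugation.
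\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
It suffices to take $\eps\in(0,1)$ rational and to prove the claims with errors that tend to zero with $\eps$. Discard the letters outside the support of $T$. Choose a distribution $T''$ such that $T'=(1-\eps)T+\eps T''$ is rational. Mix a minimizer in \eqref{eq:s} with the distribution $\pi^f$ built from $T''$. Convexity and \eqref{eq:blind} give $s_{D+\eps}(T')\le s$. After replacing $T$, $D$ and $\pi^0$ by $T'$, $D+\eps$ and $(1-\eps)\pi^0+\eps\,\pi^0_Y\times T''$, we may assume that $T$ is rational.

On $\Delta$ define the continuous convex functions
\[
\psi(\pi)=\max\{B(\pi),A(\pi)-s\}+(\E_\pi d-D)^+,\qquad I=\max\{B,\psi-\eps\},\qquad C(\pi)=\KL(\pi\|TP).
\]
If $f\in\HH_\C$, then $\operatorname{Re}f\in\HH$ and $|\operatorname{Re}f|\le|f|$. The hypothesis therefore gives:
\begin{equation}\label{eq:star}
\text{for every }f\in\HH_\C\text{ there is }\pi\in\Delta\text{ with }\E_\pi d\le D\text{ and }\psi(\pi)\le\Lambda_f(\pi).
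\end{equation}
Choose a rational polytope $R\subset\Delta$ that contains $\{\E_\pi d\le D+\eps\}$ and is contained in $\{\E_\pi d\le D+2\eps\}$. Let
\[
\T=\{\psi=B\},\qquad \mathcal U=\{\psi<B+\eps\}.
\]
Then $\T$ is compact, $\mathcal U\subset R$ is a neighborhood of $\T$ in $\Delta$, and $I=B$ on $\mathcal U$. By \eqref{eq:star} and Lemma~\ref{lem:B}, for every $g\in\HH_+$ there is a $Q$ with $TQg\in\T$.

Finally, let $\gamma(f)=\sum_zT(z)\log\E|f_z|=\max_\Delta(\Lambda_f-C)$. On $\HH_\C$ this function is nonnegative, has compact sublevel sets, and vanishes exactly on $\HH_+$. With $b_1(\bp)=-I(\pi)-\eps C(\pi')-\eps C(\pi'')$, \eqref{eq:star} implies
\begin{equation}\label{eq:phi}
\phi_{b_1}(f)=\max_R(\Lambda_f-I)+2\eps\gamma(f)\ge2\eps\gamma(f).
\end{equation}
Our aim is a nonnegative function $\nu$ on the $n$-types with $\hat\nu\equiv1$.

\emph{Step 1: A signed solution.} For each $z$, let $t_z$ be the least number such that some signed measure $\sigma_z$ on $\{y:d(y,z)\le t_z\}$ agrees with $P$ on $\F$. By minimality and linear algebra, some $f_z\in\F$ with $\E f_z=1$ vanishes on $\{y:d(y,z)<t_z\}$. For this $f$, the distribution in \eqref{eq:star} is supported on $\{d(y,z)\ge t_z\}$, so $\sum_zT(z)t_z\le D$. Take the product of the $\sigma_{z_i}$ on the first block and of $P$ on the others. This gives a real function $\nu_0$ on the $n$-types with $\hat\nu_0\equiv1$.

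\emph{Step 2: An approximate nonnegative solution.} Choose $\tau>0$ so that all points of $\Delta$ within $3\tau$ of $\T$ lie in $\mathcal U$. Generate $Y^N$ as follows.
\begin{itemize}
\item Draw the second and third blocks i.i.d.\ from $P$, and let $\hat g\in\HH_+$ minimize $\|\pi'-TP\hat g\|$.
\item Draw $Q$ uniformly from $\SS^\Z$. If $TQ\hat g$ is farther than $\tau$ from $\T$, replace $Q$ by one with $TQ\hat g\in\T$.
\item Draw the letters of the first block independently from $Q_{z_i}$.
\end{itemize}
The resulting law is private by adaptive concatenation. Let $\alpha(\bp)$ be the probability of $\bp$ if $\pi\in\mathcal U$, and zero otherwise. Then $\alpha\le e^{nb_1}$. The third block is independent of the others and contributes a factor $1$ to $\hat\alpha$. Together with \eqref{eq:phi}, this gives
\begin{equation}\label{eq:far}
|1-\hat\alpha|\lesssim e^{n(\phi_{b_1}-\eps\gamma)}.
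\end{equation}

For $g\in\HH_+$, weighting the law by $\prod_ig_{z_i}(Y_i)$ replaces the letter distributions $P$ and $Q_z$ by $Pg_z$ and $Q_zg_z$, and leaves the rule for choosing $Q$ unchanged. Under the weighted law, Hoeffding's inequality shows that $\|TQ\hat g-TQg\|\le\tau$ and $\|\pi-TQg\|\le\tau$ except with probability $e^{-cn}$, where $c>0$ does not depend on $g$. These two inequalities imply $\pi\in\mathcal U$. So the weighted mass of $\{\pi\notin\mathcal U\}$ is at most $e^{-cn}$.

If $f\in\HH_\C$ and $|f-g|\le\delta$ pointwise, then $|f|\le(1+\delta)g'$, where $g'=(g+\delta)/(1+\delta)\in\HH_+$. Hence $|1-\hat\alpha(f)|\le(1+\delta)^Ne^{-cn}$. This is exponentially small when $\gamma(f)$ is below a suitable constant. For the remaining $f$ we use \eqref{eq:far}. As $\phi_{b_1}\ge0$, there is $\kappa\in(0,\eps]$ such that, for large $n$,
\begin{equation}\label{eq:gap}
|1-\hat\alpha|\le e^{n(\phi_{b_1}-4\kappa)}\quad\text{on }\HH_\C .
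\end{equation}

Consider the compact set
\[
\mathcal K=\{(TQg,TPg,TPg):\ Q\in\SS^\Z,\ g\in\HH_+,\ TQg\in\T\}.
\]
It has an open neighborhood $\mathcal N$ in $\bR$ such that, for large $n$,
\begin{equation}\label{eq:low}
\alpha\ge e^{n(b_1-\kappa)}\quad\text{on the $n$-types in }\mathcal N .
\end{equation}
To see this, fix a point of $\mathcal K$, given by $(Q,g)$. With a positive probability that depends only on $\delta$, the uniform draw has the form $Q'=(1-2\delta)Q+\delta P+\delta Q''$ with $Q''\in\SS^\Z$. For small $\delta$ and $\bp$ near the chosen point, $Q'$ is not replaced and
\[
\KL(\pi\|TQ')\le\KL\bigl(\pi\,\big\|\,T((1-2\delta)Q+\delta P)\bigr)\le B(\pi)+\kappa/2.
\]
The last inequality follows by continuity from $\KL(TQg\|TQ)=B(TQg)$. The lower bounds for type probabilities and a finite cover of $\mathcal K$ now give \eqref{eq:low}.

\emph{Step 3: Adding mass at every type.} We add mass that will absorb a signed correction. Its own transform must be cancelled as well, so we arrange for that to be cheap outside $\mathcal N$.

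Take a smooth $\chi:\bR\to[0,1]$ that vanishes near $\mathcal K$ and equals $1$ outside $\mathcal N$. For $\theta\in(0,\kappa/2]$ put
\[
I_\theta(\pi)=\bigl(1-\tfrac\kappa2\bigr)I(\pi)+\tfrac\kappa2\psi(\pi)+\theta\|\pi\|_2^2,\qquad
b(\bp)=-I_\theta(\pi)-\eps C(\pi')-\eps C(\pi'').
\]
Then $b$ is strongly concave and $b_1-\kappa\le b\le b_1$.

For some $\theta$, every maximizer of $b+\Lambda_f$ has $\chi=0$ whenever $\gamma(f)\le\theta$. Suppose otherwise and let $\theta\to0$. Along a subsequence the offending $f$ converge to some $g\in\HH_+$, and the maximizers converge to some $\bp\notin\mathcal K$. By \eqref{eq:star} the maxima are at least $-\theta$, so upper semicontinuity gives
\[
[\Lambda_g(\pi)-I_0(\pi)]-\eps\KL(\pi'\|TPg)-\eps\KL(\pi''\|TPg)\ge0.
\]
But $I_0\ge B\ge\Lambda_g$, and $I_0=B$ only on $\T$. All three terms therefore vanish, and Lemma~\ref{lem:B} gives $\bp\in\mathcal K$, a contradiction.

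Fix such a $\theta$. Choose $0<t\le\min\{\kappa,2\eps\theta\}$ so small that $b_2=b-t\chi$ is concave. Considering the cases $\gamma\le\theta$ and $\gamma>\theta$ separately, we find
\begin{equation}\label{eq:b2}
\phi_{b_2}\ge\phi_b-2\eps\gamma .
\end{equation}
Let $\beta(\bp)$ be $e^{-n(I_\theta(\pi)+2\kappa)}$ times the probability of $(\pi',\pi'')$ when the two short blocks are i.i.d.\ with law $P$. Then $e^{n(b-2\kappa)}\lesssim\beta\le e^{n(b-2\kappa)}$. Both short blocks contribute a factor $1$ to $\hat\beta$, so by \eqref{eq:b2}
\begin{equation}\label{eq:beta}
|\hat\beta|\lesssim e^{n(\phi_b-2\eps\gamma-2\kappa)}\le e^{n(\phi_{b_2}-2\kappa)}.
\end{equation}

\emph{Step 4: Exact correction.} Since $b_2\ge b_1-2\kappa$, \eqref{eq:gap} and \eqref{eq:beta} give $|1-\hat\alpha-\hat\beta|\lesssim e^{n(\phi_{b_2}-2\kappa)}$. Apply Lemma~\ref{lem:ext} to $\nu_0-\alpha-\beta$, with the concave function $b_2-2\kappa+t/4$ and $\delta=t/4$. We obtain a real $\nu'$ with
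\[
\hat\nu'=1-\hat\alpha-\hat\beta,\qquad|\nu'|\le e^{n(b_2-2\kappa+t/2)}.
\]
Outside $\mathcal N$ we have $b_2=b-t$, so $|\nu'|\le\beta/2$ for large $n$. Inside $\mathcal N$, \eqref{eq:low} gives $|\nu'|\le\alpha$. Thus $\nu=\alpha+\beta+\nu'$ satisfies
\begin{equation}\label{eq:nu}
\hat\nu\equiv1,\qquad \beta/2\le\nu\le3e^{nb_1}.
\end{equation}

\emph{Step 5: The scheme.} For each $z^N$ of type $T$, spread the mass $\nu(\bp)$ uniformly over the words $y^N$ whose joint type with $z^N$ is $(\pi+\eps\pi'+\eps\pi'')/(1+2\eps)$. By \eqref{eq:nu}, homogeneity and continuity, the resulting measure satisfies \eqref{eq:private} whenever $f_i$ depends on $i$ only through $z_i$. Both sides of \eqref{eq:private} are multilinear, and are symmetric among positions with the same $z_i$. Polarization shows that the measure is a private distribution.

Choosing $z^N$ uniformly gives a symmetric scheme of radius $D+O(\eps)$. The upper bound on its density follows from \eqref{eq:nu}, the inequality $I\ge A-s-\eps$, and uniform continuity of $A$.

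For the lower bound, let $\mu$ be a type with $\|\mu-\pi^0_Y\|\le\eps/10$. Start from a word whose three blocks have joint types within $O(1/n)$ of $\pi^0$. Changing at most $\eps n/5$ letters gives a word of type $\mu$. Its first block has a joint type $\pi\in R$ with $\|\pi-\pi^0\|\le\eps$, and the corresponding mass in \eqref{eq:nu} is at least $e^{-n(\psi(\pi)+O(\eps))}$. Since $A(\pi^0)-\psi(\pi^0)=\min\{s,A(\pi^0)-B(\pi^0)\}$, uniform continuity of $A$ and $B$ completes the proof.
\end{proof}

Scaling this scheme by $e^{-N(s+\eps)}$ gives $h_N(D+\eps)\ge e^{-N(s+\eps)}$. Other lengths are reached by \emph{padding}, that is, by appending a bounded number of letters with law $P$ and a fixed guess. Hence
\begin{equation}\label{eq:ach1}
\limsup_{n\to\infty}-\tfrac1n\log h_n(D')\le\Eg(D)\qquad\text{for }D'>D.
\end{equation}

\subsection{From Posteriors to Filters}
To make abstention rare or impossible, we must bring the density of a scheme to exactly $1$ without giving the excess to $\bot$.

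\begin{proposition}\label{prop:filter}
If $D'>D$, then $\liminf-\frac1n\log(1-h_n(D'))\ge\Ea(D)$. If moreover $\G_D$ contains every distribution on $\Y$, then $h_n(D')=1$ for all large $n$.
\end{proposition}
\begin{proof}
We may assume $\Ea(D)>0$. Then $P\in\G_D$, so $s_D(T)=0$ for some $T$. Fix an integer $K>3$, put $\eta=1/K$, and let $N=Kn$. The number $\eps\in(0,\eta)$ will be taken sufficiently small; the constants $\tau,c,c_1,t$ below do not depend on it. The length $n$ runs over the large multiples of a suitable integer.

\emph{Step 1: Covering all source types.} For $\mu\in\G_D$, let $\pi^0$ witness the membership, and apply Proposition~\ref{prop:main} to $\pi^0_Z$ with $s=A(\pi^0)-B(\pi^0)$. For $\mu\notin\G_D$, apply it with a one-letter output alphabet, zero distortion and $s=A(\mu)-B(\mu)\ge\Ea(D)$, as \eqref{eq:blind} permits, and rename the output $\bot$. In both cases scale the scheme by $e^{-N(s+\eps)}$.

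Finitely many of the neighborhoods $\mathcal O$ cover the simplex. The average of the corresponding schemes is a scheme $J_1$ of radius $D+\eps$, with density in $[e^{-3\eps N},1]$. It gives $\bot$ mass at most $e^{-N\Ea(D)}$, and mass zero if $\G_D$ contains every distribution.

\emph{Step 2: A nearly memoryless scheme.} Let $\F^\perp$ be the orthogonal complement of $\F$ in $L_2(P)$, and put
\[
\rho(\mu)=\max\{\E_\mu\ell:\ \ell\in\F^\perp,\ |\ell|\le1\}.
\]
This function is $1$-Lipschitz. It vanishes exactly at the distributions $Pg$ with $g\in\F$, $g\ge0$ and $\E g=1$.

For such a $g>0$, use $s_D(T)=0$ with $f_z=g$ for all $z$. We obtain $\pi$ with $\E_\pi d\le D$ and $A(\pi),B(\pi)\le\Lambda_g(\pi)$. The bound on $A$ forces $\pi_Y=Pg$, and the bound on $B$ forces $\pi=TQg$ for some $Q$. Hence $(TQ)_Y=P$ and $\E_{TQ}[g(Y)d(Y,Z)]\le D$. By continuity and the bilinear minimax theorem, a single $Q$ has these two properties for all $g\ge0$. Let $W$ be the channel from $Y$ to $Z$ under this $TQ$. On every input $Pg$ it has output law $T$ and mean distortion at most $D$.

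Call $z^n$ \emph{regular} if its type is at least $(1-\eta)T$ coordinatewise. Let $u(y^n)$ be the probability that $W^n$, on input $y^n$, produces a regular word with distortion at most $n(D+\eta)$. By compactness and Hoeffding's inequality there are $\tau\in(0,1)$ and $c>0$ such that
\begin{equation}\label{eq:u}
\E_{\mu^n}[1-u]\le e^{-cn}\qquad\text{whenever }\rho(\mu)\le2\tau .
\end{equation}

Apply Proposition~\ref{prop:main} to $T$ with $s=0$. For small $\eps$, each regular word has a subword of type $T'$ whose length is a fixed multiple of $N_0$ and is at least $(1-3\eta)n$. Choose such a subword uniformly at random, use the posterior from the proposition on it, and use $P$ on the other letters. This gives a private distribution $Q^*_{z^n}$ on the words within distortion $n(D+4\eta)$ of $z^n$. By symmetry,
\[
\sum_{z^n\text{ regular}}T^n(z^n)\,Q^*_{z^n}\le e^{\eps n}P^n .
\]

Define $J_2$ by giving mass $T^N(z^N)$ to each word made of $K$ regular blocks, with the following posterior. Generate the blocks of $Y^N$ in order, using independent letters with laws $Q_{z_i}$, until one block has distortion above $n(D+\eta)$. Use $Q^*$ for all later blocks. By adaptive concatenation, $J_2$ is a scheme of radius $D+5\eta$. Summing over the first block that exceeds the level shows that its density satisfies
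\[
|L(y^N)-1|\le e^{\eps N}\sum_{j=1}^K\bigl(1-u(\text{block }j\text{ of }y^N)\bigr).
\]
By \eqref{eq:u}, for small $\eps$ the density of $J_2+e^{-\eps N}J_1$ satisfies
\begin{equation}\label{eq:L}
e^{-4\eps N}\le L\le e^{4\eps N},\qquad
\E_{\mu^N}|L-1|\le2e^{-\eps N}\quad\text{whenever }\rho(\mu)\le2\tau .
\end{equation}

\emph{Step 3: Steering the density toward one.} Let $\hat\mu$ be the type of $Y^N$. Choose $c_1>0$ so that, under every i.i.d.\ law $\mu$, the event $\|\hat\mu-\mu\|>\tau/2$ has probability at most $e^{-c_1N}$. Put $t=\min\{\tau/4,c_1/2\}$. Let $\ell$ attain $\rho(\hat\mu)$ if $\rho(\hat\mu)>3\tau/2$, and let $\ell=0$ otherwise.

Append $n$ letters one at a time, each with a fixed guess; the output $\bot$ stays $\bot$. If the current density is $L$, draw the next letter from
\[
P(y)\,(1+a\ell(y)),\qquad a=\frac{t(1-L)}{\max\{1,L\}} .
\]
This law belongs to $\SS$. So we still have a scheme, and the mass of each output is unchanged. The density becomes $L(1+a\ell(y))$, which lies on the same side of $1$ as $L$. The quantity $|L-1|/\min\{1,L\}$ is multiplied by
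\[
1-t\ell(y)\quad\text{if }L\ge1,\qquad\qquad 1-\frac{t\ell(y)}{1+t(1-L)\ell(y)}\quad\text{if }L<1.
\]
Both factors are at most $1-t\ell(y)+2t^2$.

Now evaluate the final density on letters that are i.i.d.\ with an arbitrary law $\mu$. On the event $\|\hat\mu-\mu\|\le\tau/2$ there are two cases. If $\ell=0$, then $\rho(\mu)\le2\tau$ and \eqref{eq:L} applies. Otherwise $\E_\mu\ell\ge\tau$, and each factor has conditional mean at most $1-t\tau/2$. Off this event we use $|L-1|\le e^{4\eps N+tn}$. Altogether, for small $\eps$ and every $\mu$,
\[
\E_{\mu^{N+n}}|L-1|\le2e^{-\eps N}+e^{4\eps N}\bigl(e^{-t\tau n/2}+e^{-c_1N/2}\bigr)\le3e^{-\eps N}.
\]
Put $m=N+n$. Under $\mu^m$, the type class of a type $\mu$ has probability at least $(m+1)^{-|\Y|}$. After symmetrizing the scheme and normalizing its total mass to $1$, we therefore have $|L-1|\le e^{-\eps N/2}$ everywhere.

\emph{Step 4: The last letter.} For $v\in\C^\Y$ define
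\[
G(v)=(\E v)\ \E\Bigl[(1-L(Y^m))\prod_{i=1}^mv(Y_i)\Bigr].
\]
Since $LP^m$ is private, $G$ vanishes on the complex span of $\F$. That span is the common zero set of the forms $\E[\ell_jv]$, where $(\ell_j)$ is a basis of $\F^\perp$. Also $|G|\le e^{-\eps N/2}$ on $\Omega=\{\E|v|<1\}$.

Apply (C2) with $\Omega'=\{\E|v|\le e^{-\eps/8}\}$, and keep the homogeneous parts of degree $m$ and the real parts of their coefficients. This gives
\[
G(v)=\sum_j\E[\ell_jv]\,G_j(v),\qquad |G_j(v)|\le c_0e^{-\eps N/4}\quad\text{for }\E|v|\le1 .
\]
Write $G_j(v)=\E[a_j(Y^m)\prod_iv(Y_i)]$ with $a_j$ real and symmetric. Cauchy's estimate on the torus $|v|=\mu/P$ shows that $|a_j|\le c_0(m+1)^{|\Y|}e^{-\eps N/4}$ on the words of type $\mu$. So for large $n$ the law
\[
P(y)\Bigl(1+\sum_ja_j(y^m)\,\ell_j(y)\big/L(y^m)\Bigr)
\]
belongs to $\SS$. Append one letter with this conditional law. The new density $L'=L+\sum_ja_j\ell_j$ satisfies $\E[L'\prod_{i=1}^{m+1}v(Y_i)]=(\E v)^{m+1}$ for all $v$. Its symmetrization is thus identically $1$.

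We have built a filter of length $(1+\eta)N+1$ and radius at most $D+7\eta$. It abstains with probability at most $2e^{-N\Ea(D)}$, and never abstains if $\G_D$ contains every distribution. Padding and letting $K$ grow complete the proof.
\end{proof}

Theorems~\ref{thm:zero} and~\ref{thm:exp} follow from the converse, \eqref{eq:ach1} and Proposition~\ref{prop:filter}.

\section{Additive Symmetric Case}
Let $\Y=\Z$ be a finite abelian group and let $Y$ be uniform. Assume that $X=Y+V$ with $V$ independent of $Y$, and that $d(y,z)=w(y-z)$. Then $X$ is uniform, so our privacy constraint is exactly $\cP(X^n|Z)=\cP(X^n)$. For $\lambda>0$ let
\[
M(\lambda)\coloneqq\min\bigl\{M:\ |\sigma|e^{\lambda w}\le MQ\text{ for some }Q\in\SS\text{ and signed }\sigma\text{ agreeing with }P\text{ on }\F\bigr\}.
\]
This is a linear program in $\sigma$ and $MQ$. Its dual is
\begin{equation}\label{eq:dual}
\frac1{M(\lambda)}=\min_{f\in\F,\ \E f=1}\|f\|_\lambda,\qquad\|f\|_\lambda\coloneqq\max_{Q\in\SS}\E_Q\bigl[|f|e^{-\lambda w}\bigr].
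\end{equation}

\begin{corollary}\label{cor:group}
Under these assumptions,
\[
D_0=\sup_{\lambda>0}\frac{\log M(\lambda)}{\lambda}.
\]
Moreover, $h_n(D)=0$ for all $n$ if $D<D_0$.
\end{corollary}
\begin{proof}
Let $D_1$ denote the supremum. Translates of private distributions are private. So if $h_n(D)>0$, some private $Q$ is supported on $\{\sum_iw(y_i)\le nD\}$. For $f$ as in \eqref{eq:dual}, \eqref{eq:lp} gives $g\in\F$ with $g\ge|f|e^{-\lambda w}$ and $\E g=\|f\|_\lambda$. Then
\[
1=\E_Q\prod_if(Y_i)\le e^{\lambda nD}\,\E_Q\prod_ig(Y_i)=\bigl(e^{\lambda D}\|f\|_\lambda\bigr)^n,
\]
so $D\ge D_1$. In particular $D_0\ge D_1$.

Conversely, for each such $f$, the minimax theorem over the distributions $\mu$ on the support of $f$ gives
\[
\max_{\mu:\ \E_\mu w\le D_1}\bigl[\E_\mu\log|f|-B(\mu)\bigr]=\inf_{\lambda>0}\bigl[\lambda D_1+\log\|f\|_\lambda\bigr]\ge0.
\]
Thus $s_{D_1}(T)<\infty$ for the point mass $T$ at $0$. Proposition~\ref{prop:main} yields a private $Q$ on $\{\sum_iw(y_i)\le N(D_1+\eps)\}$. With $U^N\sim Q$ independent of the source, the filter $Z=Y^N-U^N$ has translates of $Q$ as its posteriors and never abstains. By Theorem~\ref{thm:zero}, $D_0\le D_1+\eps$.
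\end{proof}

The program can be solved by hand in the following situation. A group of permutations of $\Y$ preserves $\F$ and $w$, and has three orbits $0,1,2$, on which $w$ takes the values $w_0,w_1,w_2$ with $w_1\le w_2$. The invariant members of $\SS$ are the mixtures of $Q^0$, supported on orbits $0$ and $2$, and $Q^1$, supported on orbits $1$ and $2$. On orbit $2$ we have $Q^1=rQ^0$ with $r\in(0,1)$. With $x_j=e^{-\lambda w_j}$ and $\bar r=1-r$,
\begin{equation}\label{eq:three}
M(\lambda)=\frac{x_0+rx_1+\bar rx_2}{x_1x_2+rx_0x_2+\bar rx_0x_1}.
\end{equation}

To check this, call the numerator $m_1$ and the denominator $m_2$. For the upper bound take
\[
a=\frac{rx_0(x_1-x_2)}{m_2},\qquad\sigma=(1+a)Q^1-aQ^0,\qquad MQ=\frac a{x_0}Q^0+\frac{1+a}{x_1}Q^1.
\]
For the lower bound let $u=\bar r(x_1-x_2)/m_1$, and take the invariant $f$ for which $Q^0f$ and $Q^1f$ give the orbits the masses $(-u,0,1+u)$ and $(0,1-r(1+u),r(1+u))$. Its mean is $1$ under every member of $\SS$, so $f\in\F$, and $\|f\|_\lambda=m_2/m_1$.

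\emph{Example 1 (memory helps).} Let $\Y=\mathbb Z_5$ and $P_V(v)=\frac15(1+\cos\frac{2\pi v}5)$, and let $w$ be the cyclic distance from $0$. The orbits are $\{0\}$, $\{\pm1\}$ and $\{\pm2\}$. Here $Q^0$ gives the last orbit mass $1-1/\sqrt5$, and $r=1/2$. With $x=e^{-\lambda}=\xi^2$,
\[
M(\lambda)=\frac{2+x+x^2}{x(1+x+2x^2)},\qquad
1+x+2x^2-\xi(2+x+x^2)=(1-\xi)^3(1+\xi+\xi^2).
\]
Hence $\lambda^{-1}\log M(\lambda)\le3/2$, with equality in the limit $\lambda\downarrow0$, and $D_0=3/2$. A memoryless filter can guarantee only distortion $2$, while the least average distortion is $2-2/\sqrt5\approx1.11$.

\emph{Example 2 (signs are needed).} Let $\Y=\mathbb Z_5^2$, and let $V$ be uniform on a coordinate axis chosen by a fair coin. Then $\SS$ consists of the distributions with uniform marginals. The orbits are given by the Hamming weight, and $r=3/4$. For $(w_0,w_1,w_2)=(3,0,4)$, \eqref{eq:three} gives
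\[
D_0=3+\max_{0<x<1}\frac1{\log(1/x)}\,\log\frac{3+4x^3+x^4}{1+4x+3x^4}\approx3.33 .
\]
In particular, $x=1/8$ shows that $D_0>10/3$, so $\Eg(D)=\infty$ for $D<10/3$. On the other hand, for every nonnegative $g\in\F$ with mean $1$, the distribution $Q^1g$ gives orbit $2$ mass at most $r$, and so has mean distortion at most $3$. Restricting \eqref{eq:s} to $\HH_+$ would therefore make $\Eg(D)$ finite for all $D\ge3$.

\begin{thebibliography}{99}
\bibitem{extraction} S. Asoodeh, M. Diaz, F. Alajaji, and T. Linder, ``Information extraction under privacy constraints,'' \emph{Information}, vol.~7, no.~1, 2016.
\bibitem{calmon} F. P. Calmon, A. Makhdoumi, and M. M\'edard, ``Fundamental limits of perfect privacy,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{rassouli} B. Rassouli and D. G\"und\"uz, ``On perfect privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~1, 2021; arXiv:1712.08500.
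\bibitem{zhong} J. Zhong, M. Assaad, and S. Sreekumar, ``Information bottleneck under perfect privacy,'' arXiv:2608.11003, 2026.
\bibitem{coban} S. E. Coban, Y. Y. Shkel, and E. Telatar, ``Structure and complexity of perfect functional representations,'' arXiv:2611.25094, 2026.
\bibitem{liao} J. Liao, O. Kosut, L. Sankar, and F. P. Calmon, ``Tunable measures for information leakage and applications to privacy-utility tradeoffs,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, 2019.
\bibitem{source} S. Asoodeh, M. Diaz, F. Alajaji, and T. Linder, ``Privacy-aware guessing efficiency,'' in \emph{Proc. IEEE ISIT}, 2017; arXiv:1704.03606.
\bibitem{journal} S. Asoodeh, M. Diaz, F. Alajaji, and T. Linder, ``Estimation efficiency under privacy constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019; arXiv:1707.02409.
\bibitem{forney} G. D. Forney, ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~2, 1968.
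\bibitem{marton} K. Marton, ``Error exponent for source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2, 1974.
\bibitem{zhang} S. Zhang, ``Positive line bundles on arithmetic varieties,'' \emph{J. Amer. Math. Soc.}, vol.~8, 1995.
\bibitem{bost} J.-B. Bost, ``Germs of analytic varieties in algebraic varieties: canonical metrics and arithmetic algebraization theorems,'' in \emph{Geometric Aspects of Dwork Theory}. de Gruyter, 2004.
\bibitem{randriam} H. Randriambololona, ``M\'etriques de sous-quotient et th\'eor\`eme de Hilbert--Samuel arithm\'etique pour les faisceaux coh\'erents,'' \emph{J. Reine Angew. Math.}, vol.~590, 2006.
\bibitem{polya} G. P\'olya, ``\"Uber positive Darstellung von Polynomen,'' \emph{Vierteljschr. Naturforsch. Ges. Z\"urich}, vol.~73, 1928.
\bibitem{handelman} D. Handelman, ``Representing polynomials by positive linear functions on compact convex polyhedra,'' \emph{Pacific J. Math.}, vol.~132, 1988.
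\bibitem{ck} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{gr} R. C. Gunning and H. Rossi, \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall, 1965.
\end{thebibliography}
\end{document}
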